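# Common Refinements of Koopman-like Lifted Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether two affine lifted models of one plant can be merged into an affine model that refines both in the simulation preorder of Aspeel and Ozay. The plant is deterministic and continuous, and maps a polytope into its interior for all inputs in a polytope. The models have full-dimensional polytopic disturbance sets. It is proved that every pair of models can be merged, up to an arbitrarily small inflation $\varepsilon$ of these sets, if and only if the multi-step response of the plant is affine in the input with state-independent gains. For such plants, which include the autonomous ones, one explicit sequence of liftings serves all models at once, using $O(1/\varepsilon)$ observables. This order is optimal, and an exact merge need not exist. For the other plants, models of total dimension $n$ can be merged with inflation $O(n^{5/2})$, and inflation $\Omega(n)$ can be necessary for every choice of observables.

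**Keywords:** Nonlinear control, Simulation relation, Koopman operator, Common refinement.

## 1. Introduction

A lifted model describes a nonlinear plant by linear dynamics on finitely many observables (Korda and Mezić, 2018a). If the residual of these dynamics is enclosed in a disturbance set, the model can certify properties of the plant. This is the principle behind approximate immersions (Wang et al., 2023) and Koopman over-approximations (Balim et al., 2023). Different dictionaries of observables give different models, and Aspeel and Ozay (2024) introduced a simulation preorder to compare them. A model that refines another one inherits all of its open- and closed-loop guarantees. In their numerical study, however, no refinement could be verified among three optimized models of one plant until the disturbance sets were inflated.

When two models cannot be ranked, one would like to keep the guarantees of both. Is there a third affine model that refines them both? Stacking the two dictionaries does not answer this question. The stacked system has two copies of the plant state, and forcing them to agree makes the admissible disturbances depend on the state. The result is a kind of reduced product (Cousot and Cousot, 1979), but it is no longer affine.

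Existing results on the choice of a dictionary address other questions. Korda and Mezić (2018b) prove convergence of finite-horizon predictions as the dictionary grows. Delay coordinates are used for spectral analysis by Arbabi and Mezić (2017) and Kamb et al. (2020), and iterates of the dynamics are used to compute invariant sets by Wang et al. (2023). Shang et al. (2026) characterize the discrete-time plants that have an exact, possibly infinite-dimensional, linear Koopman embedding. Heeg and Worthmann (2026) study the continuous-time case. These works compare a model with the plant. A common refinement must also be compared with other models, over an infinite horizon and for all of its disturbance sequences. We are not aware of earlier results on its existence.

*Contribution:* We consider continuous plants with a strictly invariant polytope (Assumption 1), and models with full-dimensional polytopic disturbance sets.

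- We construct a sequence of *tapered* lifted systems for every plant with input-affine prediction (Definition 5), and in particular for every autonomous plant. Its $N$-th element refines every model of the plant, up to an inflation $K/N$, where $K$ depends on the model (Theorem 1).
- We prove that input-affine prediction is also necessary, even for merging two models at a time with arbitrarily small inflation (Theorem 2).
- We give two models of an autonomous polynomial plant that have no exact merge. Merging them with inflation $\varepsilon$ requires dimension $\Theta(1/\varepsilon)$ (Theorem 3).
- Without input-affine prediction, we show that inflation $4n^{5/2}$ suffices for models of total dimension $n$ (Theorem 4), and that inflation $n/36-1/2$ can be necessary (Theorem 5). We do not close this last gap.

*Notation:* Polytopes are bounded, while polyhedra may be unbounded. The Minkowski sum is written $\oplus$, and $W-W:=\{w-w'\mid w,w'\in W\}$. The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\mathbb B$, and $\mathbf 1$ is the all-ones vector. The *width* of a row vector $c$ on a set $W$ is $\sup_{w\in W}cw-\inf_{w\in W}cw$.

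## 2. Background on Lifted Systems and Simulations

This section recalls the framework of Aspeel and Ozay (2024) and defines merges. The *plant* $\Sigma$ is the system $x^+=f(x,u)$, with domain $\mathcal X\subseteq\mathbb R^{n_{\mathcal X}}$ and input set $\mathcal U$. The following assumption holds throughout.

**Assumption 1.** The set $\mathcal X$ is a full-dimensional polytope and $\mathcal U$ is a nonempty polytope. The map $f:\mathbb R^{n_{\mathcal X}}\times\mathcal U\to\mathbb R^{n_{\mathcal X}}$ is continuous, and $f(\mathcal X\times\mathcal U)\subseteq\operatorname{int}\mathcal X$.

We translate $\mathcal U$ so that $0$ is one of its vertices. This only translates the disturbance sets below. The plant is *autonomous* if $\mathcal U=\{0\}$.

**Definition 1.** An *affine lifted system* of dimension $n$ is a tuple $\mathsf{LS}=(\psi,A,B,C,W)$. Here $\psi:\mathbb R^{n_{\mathcal X}}\to\mathbb R^n$ satisfies $C\psi(x)=x$ for all $x$, and $W\subseteq\mathbb R^n$ is a nonempty polyhedron. A *path* is a sequence with
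$$
y(0)=\psi(x_0),\qquad y(t+1)=Ay(t)+Bu(t)+w(t),
$$
where $x_0\in\mathcal X$, $u(t)\in\mathcal U$ and $w(t)\in W$. Its *output* is $x(t)=Cy(t)$.

No regularity of $\psi$ is required. A path is not stopped when its output leaves $\mathcal X$, so for all $t$,
$$
x(t)=CA^t\psi(x_0)+\sum_{k=0}^{t-1}CA^k\big(Bu(t-1-k)+w(t-1-k)\big).\tag{1}
$$
The plant is viewed as a lifted system whose lifting function and output map are the identity.

**Definition 2** (Aspeel and Ozay, 2024). We say that $\mathsf{LS}_{\mathcal Y}$ *refines* $\mathsf{LS}_{\mathcal Z}$, and write $\mathsf{LS}_{\mathcal Y}\preceq\mathsf{LS}_{\mathcal Z}$, if there is a relation $\mathcal R$ between their states with the following properties.

- (a) For all $x\in\mathcal X$, $(\psi_{\mathcal Y}(x),\psi_{\mathcal Z}(x))\in\mathcal R$.
- (b) Related states have the same output.
- (c) Let $(y,z)\in\mathcal R$ have its output in $\mathcal X$, and let $u\in\mathcal U$. Then every successor of $y$ under $u$ is related to some successor of $z$ under $u$.

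The relation $\mathcal R$ encodes the refinement map of the original definition. That definition has a fourth condition, on blocking states, which is vacuous here.

**Lemma 1.** Let $\mathsf{LS}_{\mathcal Y}\preceq\mathsf{LS}_{\mathcal Z}$. If a path of $\mathsf{LS}_{\mathcal Y}$ has outputs $x(0),\dots,x(T-1)$ in $\mathcal X$, then some path of $\mathsf{LS}_{\mathcal Z}$ has the same inputs and the same outputs $x(0),\dots,x(T)$.

**Proof.** Start from (a), apply (c) $T$ times, and use (b). ∎

**Definition 3.** A *model* of the plant is an affine lifted system $\mathsf{LS}$ such that $\Sigma\preceq\mathsf{LS}$ and $W$ is a full-dimensional polytope.

Since $\mathcal X$ is invariant, $\Sigma\preceq\mathsf{LS}$ holds if and only if there is a set $\Gamma\subseteq\{(x,z)\mid Cz=x\in\mathcal X\}$ that contains $(x,\psi(x))$ for all $x\in\mathcal X$ and satisfies
$$
\forall(x,z)\in\Gamma,\ \forall u\in\mathcal U,\ \exists w\in W:\quad (f(x,u),Az+Bu+w)\in\Gamma.\tag{2}
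$$
We call $\Gamma$ a *witness*. A model is a *Koopman over-approximation* if the graph of $\psi$ over $\mathcal X$ is a witness. This means that $\psi(f(x,u))-A\psi(x)-Bu\in W$ on $\mathcal X\times\mathcal U$.

**Definition 4.** For $\kappa\ge0$, the *inflation* $\mathsf{LS}^\kappa$ is obtained by replacing $W$ with
$$
W^\kappa:=W\oplus\kappa(W-W).
$$
A *$\kappa$-merge* of models $\mathsf{LS}_1,\dots,\mathsf{LS}_m$ is an affine lifted system $\mathsf{LS}$ such that
$$
\Sigma\preceq\mathsf{LS}\preceq\mathsf{LS}_i^\kappa\quad\text{for } i=1,\dots,m.
$$

If $W$ is a box, inflation moves each facet outward by $\kappa$ times the corresponding side length. A $0$-merge is an exact common refinement. The merges that we construct are themselves models. Our lower bounds apply to all merges, including those with a flat or unbounded disturbance set.

## 3. Merging with Arbitrarily Small Inflation

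We first construct a sequence of lifted systems that approximately refines every model (Subsection 3.1). We then characterize the plants for which this is possible (Subsection 3.2), and show that the dimension is of optimal order (Subsection 3.3).

### 3.1 Tapered lifted systems

Let $\phi_0(x):=x$ and $\phi_{k+1}(x):=\phi_k(f(x,0))$ be the iterates of the unforced plant.

**Definition 5.** The plant has *input-affine prediction* if there are matrices $M_0,M_1,\dots$ such that, for all $k\ge0$ and $(x,u)\in\mathcal X\times\mathcal U$,
$$
\phi_k(f(x,u))=\phi_{k+1}(x)+M_ku.\tag{3}
$$

By telescoping, (3) is equivalent to $x(t)=\phi_t(x(0))+\sum_{k<t}M_ku(t-1-k)$ along all trajectories. This is the $\infty$-step input-affine prediction of Shang et al. (2026, Def. 2). It holds trivially for autonomous plants.

Assume (3) and fix $N\ge1$. The *tapered system* $\mathsf T_N$ has state $y=(y_0,\dots,y_{N-1})$ with $y_k\in\mathbb R^{n_{\mathcal X}}$, and output $y_0$. With the convention $y_N:=0$, its lifting function and dynamics are
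$$
\psi_k(x)=\Big(1-\frac kN\Big)\phi_k(x),\qquad
y_k^+=y_{k+1}+\Big(1-\frac{k+1}N\Big)M_ku+w_k.\tag{4}
$$
Let $\Phi:=(\phi_0,\dots,\phi_{N-1})$ and $W_N^\circ:=\frac1N\operatorname{conv}\Phi(\mathcal X)$, which is compact and convex. The disturbance set of $\mathsf T_N$ is any full-dimensional polytope $W_N$ such that
$$
W_N^\circ\subseteq W_N\subseteq W_N^\circ\oplus\{\eta\mid\|\eta_k\|\le N^{-2}\text{ for all }k\}.\tag{5}
$$
If $f$ is polynomial, then so is the lifting function.

**Theorem 1.** Let the plant have input-affine prediction. Then $\mathsf T_N$ is a Koopman over-approximation of dimension $Nn_{\mathcal X}$. For every model $\mathsf{LS}$ of the plant, there is a constant $K$ such that
$$
\mathsf T_N\preceq\mathsf{LS}^{K/N}\quad\text{for all }N\ge1.
$$

The idea is to view a state of $\mathsf T_N$ as the average of $N$ copies of the plant. At each step, the oldest copy is discarded and the disturbance starts a new one. Any affine model can follow each copy, and hence their average. Only the replacement causes an error, and it has weight $1/N$. This is the usual Cesàro argument for approximate invariance. Staggered averages of this kind also appear in lagged average forecasting (Hoffman and Kalnay, 1983).

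**Proof.** Write $x^+=f(x,u)$. By (3),
$$
\psi_k(x^+)-\psi_{k+1}(x)-\Big(1-\frac{k+1}N\Big)M_ku=\frac1N\phi_k(x^+),
$$
where $\psi_N:=0$. The residual is therefore $\Phi(x^+)/N\in W_N$, which proves the first claim.

Let $\mathsf{LS}=(\psi_{\mathcal Z},A,B,C,W)$ be a model of dimension $n$ with witness $\Gamma$.

*Step 1: constants.* Let $\mathcal N:=\bigcap_{j\ge0}\ker CA^j$. This subspace is invariant under $A$. Let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$.

For $(x,z)\in\Gamma$, applying (2) $j$ times with zero input gives $CA^jz\in\mathcal X\oplus\bigoplus_{i<j}(-CA^iW)$. Hence $Cz,\dots,CA^{n-1}z$ are bounded on $\Gamma$. The observability matrix is injective on $\mathcal N^\perp$, so
$$
b:=\sup_{(x,z)\in\Gamma}\|\Pi z\|<\infty.
$$
Choose a right inverse $J$ of $C$ and $r>0$ with $r\mathbb B\subseteq W-W$. Set
$$
K:=\big(2b+\|J\|+\|AJ\|\big)/r.\tag{6}
$$

*Step 2: disturbances in $W_N^\circ$.* Consider all pairs $(y,z)$ of the form
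$$
y_k=\frac1N\sum_{j=k+1}^N\phi_k(\xi_j),\qquad z=\nu+\frac1N\sum_{j=1}^Nz_j,\tag{7}
$$
where $(\xi_j,z_j)\in\Gamma$ and $\nu\in\mathcal N$. Let $\mathcal R^\circ$ be their convex hull. Every pair in $\mathcal R^\circ$ satisfies $y_0=Cz$. Taking $\nu=0$ and all $(\xi_j,z_j)$ equal to $(x,\psi_{\mathcal Z}(x))$ shows that $\mathcal R^\circ$ contains the initial pairs.

Fix $u\in\mathcal U$. We claim that, for all $(y,z)\in\mathcal R^\circ$ and $w^\circ\in W_N^\circ$, there is $w\in W\oplus\frac{2b}N\mathbb B$ such that
$$
(y^+,\ Az+Bu+w)\in\mathcal R^\circ,
$$
where $y^+$ is given by (4) with disturbance $w^\circ$.

The triples $(y,z,w^\circ)$ with this property form a convex set. It is thus enough to treat a pair of the form (7) and $w^\circ=\Phi(\xi)/N$ with $\xi\in\mathcal X$. By (2), there are $w^{(j)}\in W$ such that
$$
(\xi_j',z_j'):=\big(f(\xi_j,u),\,Az_j+Bu+w^{(j)}\big)\in\Gamma.
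$$
Consider the new list
$$
(\xi_2',z_2'),\ \dots,\ (\xi_N',z_N'),\ (\xi,\psi_{\mathcal Z}(\xi)).
$$
By (3), the first formula of (7) applied to this list gives
$$
\frac1N\sum_{j=k+2}^N\phi_k(\xi'_j)+\frac1N\phi_k(\xi)
=y_{k+1}+\frac{N-k-1}NM_ku+w_k^\circ=y_k^+.
$$
Now put $\delta:=\psi_{\mathcal Z}(\xi)-z_1'$ and $w:=\frac1N\sum_jw^{(j)}+\frac1N\Pi\delta$. Then $w\in W\oplus\frac{2b}N\mathbb B$, and
$$
Az+Bu+w=\Big(A\nu-\frac1N(I-\Pi)\delta\Big)+\frac1N\Big(\sum_{j=2}^Nz_j'+\psi_{\mathcal Z}(\xi)\Big).
$$
The first term is in $\mathcal N$. So this is the second formula of (7) for the new list, and the claim holds.

*Step 3: disturbances in $W_N$.* Define
$$
\mathcal R:=\Big\{(y+e,\ z+Je_0)\ \Big|\ (y,z)\in\mathcal R^\circ,\ \|e_k\|\le\frac{N-k}{N^2}\text{ for all }k\Big\}.
$$
Conditions (a) and (b) of Definition 2 hold. For (c), write a disturbance in $W_N$ as $w^\circ+\eta$ according to (5). Take $y^+$ and $w$ from Step 2, and let $z^+:=Az+Bu+w$.

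The successor of $y+e$ is $y^++e^+$, where $e_k^+=e_{k+1}+\eta_k$ and $e_N:=0$. The vector $e^+$ satisfies the same bounds as $e$. The state $z+Je_0$ moves to $z^++Je_0^+$ under the disturbance
$$
w+Je_0^+-AJe_0\ \in\ W\oplus\frac{2b+\|J\|+\|AJ\|}N\,\mathbb B\ \subseteq\ W^{K/N}.
$$
This proves (c). ∎

The system $\mathsf T_N$ does not depend on the model that it refines. Consequently, any finite family of models has an $\varepsilon$-merge of dimension $n_{\mathcal X}\lceil K/\varepsilon\rceil$, where $K$ is the largest of their constants.

As in Aspeel and Ozay (2024), write $\mathsf{LS}\models_\pi S$ if all maximal solutions of $\mathsf{LS}$ under the output-feedback policy $\pi$ belong to the specification $S$. They prove that this property passes from a lifted system to each of its refinements. Theorem 1 thus gives the following.

**Corollary 1.** Let the plant have input-affine prediction. If $\mathsf{LS}^\varepsilon\models_\pi S$ for some model $\mathsf{LS}$ and some $\varepsilon>0$, then $\mathsf T_N\models_\pi S$ for all sufficiently large $N$.

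For these plants, and for guarantees that hold with a margin, the search for a dictionary reduces to increasing one integer.

### 3.2 Characterizing the plants

The next theorem shows that the hypothesis of Theorem 1 is needed even if the merge may depend on the two models.

**Theorem 2.** The following statements are equivalent.

1. The plant has input-affine prediction.
2. There is a sequence of models such that, for every model $\mathsf{LS}$ and every $\varepsilon>0$, all but finitely many of its elements refine $\mathsf{LS}^\varepsilon$.
3. Every two models have an $\varepsilon$-merge for every $\varepsilon>0$.

**Proof.** Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

Assume 3 and fix $T\ge1$. By Assumption 1, for every sufficiently small $\delta>0$,
$$
f(\mathcal X\times\mathcal U)\oplus[-2T\delta,2T\delta]^{n_{\mathcal X}}\subseteq\mathcal X.\tag{8}
$$
Fix such a $\delta$. Since $0$ is a vertex of $\mathcal U$, there is a linear functional $\lambda$ that is positive on $\mathcal U\setminus\{0\}$. The functions
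$$
\Delta_k(x,u):=\phi_k(f(x,u))-\phi_{k+1}(x)
$$
are continuous and vanish at $u=0$. By compactness, there is $L\ge0$ such that $\|\Delta_k(x,u)\|_\infty\le\delta+L\lambda(u)$ on $\mathcal X\times\mathcal U$ for all $k<T$.

For $s\in\{-1,1\}$, let $\mathsf{LS}_s$ have lifting function $(\phi_0,\dots,\phi_T)$, output $z_0$, and dynamics
$$
\begin{aligned}
z_k^+&=z_{k+1}+sL\lambda(u)\mathbf 1+w_k,&& sw_k\in[-R,\delta]^{n_{\mathcal X}}\quad(k<T),\\
z_T^+&=w_T,&& w_T\in\mathcal X.
\end{aligned}
$$
For $R>0$ large enough, both systems are Koopman over-approximations. Let $\varepsilon:=\delta/(R+\delta)$. The disturbances of $\mathsf{LS}_s^\varepsilon$ satisfy $sw_k\le2\delta\mathbf 1$ for $k<T$. Hence its zero-input paths satisfy
$$
s\big(x(t)-\phi_t(x_0)\big)\le2t\delta\,\mathbf 1\qquad(t\le T).
$$

Let $(\psi,A,B,C,W)$ be an $\varepsilon$-merge of the two models. By induction on $t\le T$, each of its zero-input paths satisfies
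$$
\|x(t)-\phi_t(x_0)\|_\infty\le2t\delta\quad\text{and}\quad x(t)\in\mathcal X.
$$
Indeed, the inequality follows from Lemma 1 applied to both models, and the inclusion then follows from (8). By (1), the set $\bigoplus_{k<T}CA^kW$ has diameter at most $4T\delta$ in the maximum norm.

Now consider the plant trajectories from $x\in\mathcal X$ under the inputs $(u,0,\dots,0)$ and $(0,\dots,0)$. By Lemma 1, both are outputs of paths of the merge. Subtracting their expressions (1) at time $T$ gives
$$
\|\Delta_{T-1}(x,u)-CA^{T-1}Bu\|_\infty\le4T\delta\quad\text{on }\mathcal X\times\mathcal U.
$$
Since $\delta$ is arbitrarily small, $\Delta_{T-1}$ is a uniform limit of functions $(x,u)\mapsto Mu$. These form a finite-dimensional, hence closed, space. So (3) holds for $k=T-1$, and $T$ was arbitrary. ∎

The final closure argument also appears in Shang et al. (2026) for approximate predictors. In the proof above, neither model needs to be accurate. Each bounds the state from one side along a single input sequence, and it is the merge that is forced to be accurate for all inputs.

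### 3.3 The dimension of a merge

We now show that the rate in Theorem 1 is optimal. Identify $\mathbb R^2$ with $\mathbb C$, and write the state as $x=(\zeta,p)$ with $\zeta\in\mathbb C$ and $p\in\mathbb R$. Let $\mathcal X=[-\frac{21}{20},\frac{21}{20}]^3$ and $\mathcal U=\{0\}$. Consider the polynomial plant
$$
\zeta^+=F(\zeta):=\zeta^2(2-|\zeta|^2),\qquad p^+=h(\zeta):=a(\zeta)\big(1-a(F(\zeta))\big),\tag{9}
$$
where $a(\zeta):=(1-\operatorname{Re}F(\zeta))/2$.

On $\mathcal X$ we have $|\zeta|^2\le2.205$, so $|F|\le1$ and $a,h\in[0,1]$. Hence Assumption 1 holds. Moreover,
$$
h(\zeta)+h(F(\zeta))\le\big(1-a(F(\zeta))\big)+a(F(\zeta))=1.
$$
The following two systems are therefore Koopman over-approximations with box disturbance sets.

- $\mathsf{LS}_1$ has state $(\zeta,p)$, the identity lifting, and dynamics $\zeta^+\in[-1,1]^2$, $p^+\in[0,1]$.
- $\mathsf{LS}_2$ has state $(\zeta,p,z)$, lifting $(\zeta,p,h(\zeta))$, and dynamics $\zeta^+\in[-1,1]^2$, $p^+\in z+[-1,0]$, $z^+\in-z+[0,1]$.

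**Theorem 3.** The models $\mathsf{LS}_1$ and $\mathsf{LS}_2$ of the plant (9) have no $0$-merge. For every $\varepsilon>0$, the least dimension $n(\varepsilon)$ of an $\varepsilon$-merge satisfies
$$
\frac1{40\,\varepsilon}\ \le\ n(\varepsilon)\ \le\ 3\Big\lceil\frac6\varepsilon\Big\rceil.
$$

**Proof.** For the upper bound, use the graphs of the lifting functions as witnesses. For both models, one can take $r=1$, $\|J\|=1$ and $AJ=0$ in (6), and $b\le2.1$. So $K\le6$, and Theorem 1 applies.

The lower bound is trivial for $\varepsilon>1/40$. Let $0\le\varepsilon\le1/40$, and let $(\psi,A,B,C,W)$ be an $\varepsilon$-merge of dimension $n$. All outputs of $\mathsf{LS}_1^\varepsilon$ lie in $\mathcal X$. By Lemma 1 and induction, so do all outputs of the merge. Applying Lemma 1 to both models, every path of the merge satisfies
$$
p(t)\ge-\varepsilon,\qquad p(t)+p(t+1)\le1+3\varepsilon\qquad(t\ge1).\tag{10}
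$$
For the second inequality, we used that paths of $\mathsf{LS}_2^\varepsilon$ satisfy $p(t+1)\le z(t)+\varepsilon$ and $z(t)+z(t+1)\le1+\varepsilon$.

Let $c$ be the row of $C$ that gives $p$, and let $c_k:=cA^k$. Let $\omega_k$ be the width of $c_k$ on $W$. It is finite by (1) and (10). Put $m_k:=\inf_{w\in W}c_kw$ and $D_t:=\sum_{k<t}\omega_k$.

*Step 1: an inequality between the widths.* Fix $x_0$ and $t\ge1$. By (1), the infimum of $p(t)$ over all disturbances is
$$
\underline p(t)=c_t\psi(x_0)+\sum_{k<t}m_k\ \ge\ -\varepsilon.
$$
Also by (1),
$$
p(t)+p(t+1)=(c_t+c_{t+1})\psi(x_0)+c_0w(t)+\sum_{k=1}^t(c_{k-1}+c_k)\,w(t-k).
$$
The disturbances in this sum can be chosen independently, and
$$
\sup_{w\in W}(c_{k-1}+c_k)w\ \ge\ m_{k-1}+m_k+\max\{\omega_{k-1},\omega_k\}.
$$
Taking the supremum over the disturbances and using (10) gives
$$
1+3\varepsilon\ \ge\ \underline p(t)+\underline p(t+1)+\omega_0+\sum_{k=1}^t\max\{\omega_{k-1},\omega_k\}.
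$$
Fix $j<t$. Bound each maximum from below by $\omega_k$ if $k\le j$, and by $\omega_{k-1}$ if $k>j$. This gives $\omega_j+D_t\le1+5\varepsilon$. Letting $t\to\infty$,
$$
\omega_j+D_\infty\le1+5\varepsilon\quad\text{for all }j\ge0.\tag{11}
$$

*Step 2: a rank argument.* On the unit circle, $F(e^{\mathrm i\theta})=e^{2\mathrm i\theta}$ and $h(e^{\mathrm i\theta})=\sin^2\theta\cos^2 2\theta$. For an integer $\ell\ge4$, let $I_0$ and $I_1$ be the closed arcs of length $2\pi/2^\ell$ centered at $\theta=0$ and $\theta=\pi/2$. Let $\gamma_\ell:=\min_{I_1}h-\max_{I_0}h$. Then $\gamma_\ell\to1$, and
$$
\gamma_4\ \ge\ \cos^2\frac\pi{16}\cos^2\frac\pi8-\sin^2\frac\pi{16}\ >\ \frac34.
$$
The iterate $F^\ell$ maps each of the two arcs onto the whole circle. Hence, for every $(s_0,\dots,s_n)\in\{0,1\}^{n+1}$, some plant trajectory has $\zeta(i\ell)\in I_{s_i}$ for $i=0,\dots,n$.

Let $t_i:=i\ell+1$, so that $p(t_i)=h(\zeta(i\ell))$ along the plant. The $n+1$ rows $c_{t_i}$ are linearly dependent. Choose $\alpha_i$ with $\sum_i\alpha_ic_{t_i}=0$ and $\sum_i|\alpha_i|=1$. Take one plant trajectory for the pattern "$s_i=1$ if and only if $\alpha_i>0$", and another for the opposite pattern. Denote their last coordinates by $p$ and $p'$.

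Both trajectories are outputs of paths of the merge. The terms of (1) containing the initial states cancel in the following sum, so
$$
\gamma_\ell\ \le\ \sum_{i=0}^n\alpha_i\big(p(t_i)-p'(t_i)\big)\ \le\ \sum_{i=0}^n|\alpha_i|D_{t_i}\ \le\ D_{n\ell+1}.\tag{12}
$$

*Step 3: conclusion.* Letting $\ell\to\infty$ in (12) gives $D_\infty\ge1$. By (11), $\omega_j\le5\varepsilon$ for every $j$. Then (12) with $\ell=4$ yields
$$
\frac34\le5\varepsilon(4n+1)\le25\,\varepsilon n.
$$
This is impossible for $\varepsilon=0$, and otherwise implies $n\ge1/(40\varepsilon)$. ∎

Step 2 adapts the standard argument that bounds the pseudo-dimension of a linear function space by its dimension.

The proof uses the two models only to obtain (10) and the invariance of $\mathcal X$. It therefore also shows that properties certified by affine models are not closed under conjunction.

**Corollary 2.** For the plant (9), let $S_1$ be the set of infinite signals in $\mathcal X$ with $p(t)\ge0$ for all $t\ge1$. Let $S_2$ be the set of finite or infinite signals with $p(t)+p(t+1)\le1$ whenever $t\ge1$ and both terms are defined. Then $\mathsf{LS}_1$ satisfies $S_1$ and $\mathsf{LS}_2$ satisfies $S_2$. No affine lifted system that simulates the plant satisfies $S_1\cap S_2$.

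**Proof.** The first claim follows from the dynamics of the two models. A path that leaves $\mathcal X$ gives a finite maximal solution, which $S_1$ excludes. So all paths of a system satisfying $S_1\cap S_2$ stay in $\mathcal X$ and obey (10) with $\varepsilon=0$. If the system also simulates the plant, Steps 1–3 give a contradiction. ∎

## 4. Merging Models of General Plants

Without input-affine prediction, Theorem 2 shows that some pairs of models need a positive inflation. In this section, we bound the inflation from above and from below in terms of the dimensions of the models.

### 4.1 Finding a merge on the stacked dictionary

**Theorem 4.** Any $m\ge2$ models with total dimension $n$ have a $4n^{5/2}$-merge. It can be chosen to be a model of dimension $n-(m-1)n_{\mathcal X}$ whose observables are linear combinations of those of the given models. If the given models are Koopman over-approximations, so is the merge.

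We keep the copies of the plant state equal by a linear-quadratic optimal feedback. The next lemma collects the properties of this feedback. Part (a) is the bound of Boyd and Doyle (1987) between peak and energy gains, and part (b) is a standard consequence of completing the square. Both are proved in Appendix A.

**Lemma 2.** Let $A$ be a linear map on a Euclidean space $E$, and let $V\subseteq E$ be a subspace of dimension $d$. There exist a linear map $\hat A:V\to V$ and an inner product $\langle\cdot,\cdot\rangle_R$ on $V$ with the following properties. Define $H_k:V\to E$ by $H_0v=v$ and $H_k=(\hat A-A)\hat A^{k-1}$ for $k\ge1$, and take norms and adjoints with respect to $\langle\cdot,\cdot\rangle_R$ on $V$.

- (a) $\sum_{k\ge0}\|H_k\|\le2d+1$.
- (b) If $z(t)\in V$ for all $t\ge0$ and $w(t):=z(t+1)-Az(t)$ is bounded, then
$$
z(1)-\hat Az(0)=\sum_{k\ge0}H_k^*w(k).
$$

**Proof of Theorem 4.** Let $\mathsf{LS}_i=(\psi_i,A_i,B_i,C_i,W_i)$ have witness $\Gamma_i$. Stack the $\psi_i$ into $\psi$ and the $B_i$ into $B$. Let $A:=\operatorname{diag}(A_i)$ and $W:=\prod_iW_i$, and define
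$$
V:=\{z\mid C_1z_1=\dots=C_mz_m\},\qquad
\Gamma:=\{(x,z)\mid(x,z_i)\in\Gamma_i\text{ for all }i\}.
$$
Each $C_i$ is surjective, so $d:=\dim V=n-(m-1)n_{\mathcal X}\le n-1$. The map $\psi$ takes values in $V$. The set $\Gamma$ is contained in $\mathcal X\times V$ and satisfies (2).

By John's theorem for symmetric convex bodies (John, 1948), there is an inner product on $\mathbb R^n$ whose unit ball $\mathbb B$ satisfies
$$
n^{-1/2}\,\mathbb B\subseteq W-W\subseteq\mathbb B.
$$
Apply Lemma 2 with this inner product. Set $\mu:=2d+1$ and $\hat B:=H_0^*B$.

Let $\Omega\subseteq V$ be the set of all residuals $z^+-\hat Az-\hat Bu$, where
$$
(x,z)\in\Gamma,\quad u\in\mathcal U,\quad z^+-Az-Bu\in W,\quad (f(x,u),z^+)\in\Gamma.
$$
Take two such transitions and, using (2), continue both forever with zero input. Their difference $\delta z(t)$ lies in $V$. The quantity $\delta z(t+1)-A\,\delta z(t)$ equals $B\,\delta u+\delta w(0)$ for $t=0$ and $\delta w(t)$ for $t\ge1$, with $\delta w(t)\in W-W$. By Lemma 2(b),
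$$
\delta z(1)-\hat A\,\delta z(0)-\hat B\,\delta u=\sum_{k\ge0}H_k^*\,\delta w(k).
$$
By Lemma 2(a), $\Omega$ has diameter at most $\mu$ in the $R$-norm. Choose a full-dimensional polytope $\hat W$ of $V$ that contains $\Omega$ and has diameter at most $\mu+1$.

Let $\widehat{\mathsf{LS}}$ have state space $V$, lifting function $\psi$, output $C_1z_1$, and dynamics $z^+\in\hat Az+\hat Bu+\hat W$. It is a model with witness $\Gamma$. If each $\Gamma_i$ is the graph of $\psi_i$, then $\Gamma$ is the graph of $\psi$.

Consider a path $\hat z$ of $\widehat{\mathsf{LS}}$ with disturbances $\hat v(t)\in\hat W$. Using (2), follow the plant in $\Gamma$ from the same initial state and with the same inputs. This gives a sequence $z$ with
$$
z(t+1)=Az(t)+Bu(t)+w(t)=\hat Az(t)+\hat Bu(t)+v(t),
$$
where $w(t)\in W$ and $v(t)\in\Omega$. The difference $e:=\hat z-z$ satisfies $e(0)=0$ and $e(t+1)=\hat Ae(t)+\hat v(t)-v(t)$. Therefore
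$$
\hat z(t+1)-A\hat z(t)-Bu(t)=w(t)+\sum_{k=0}^tH_k\big(\hat v(t-k)-v(t-k)\big).
$$
The sum has norm at most $\mu(\mu+1)\le4n^2$. So the right-hand side lies in $W^\kappa=\prod_iW_i^\kappa$ for $\kappa=4n^{5/2}$. Relating each reachable state $\hat z$ to its $i$-th block now proves $\widehat{\mathsf{LS}}\preceq\mathsf{LS}_i^\kappa$. ∎

### 4.2 A lower bound for all dictionaries

The inflation cannot be bounded independently of the dimension, however many observables the merge uses.

**Theorem 5.** For every $q\ge1$, there is a polynomial plant with $q$ states and one input, satisfying Assumption 1, that has two Koopman over-approximations with the following properties. Their lifting functions are polynomial, their total dimension is $n=3q$, and every $\kappa$-merge of them has $\kappa\ge n/36-1/2$.

**Proof.** We build a plant whose $q$ coordinates share one budget and move on separated time scales.

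*Step 1: the plant and the models.* Let $\mathcal X=[-2q,2q]^q$, $\mathcal U=[0,2q]$ and $L_j=(48q)^j$ for $0\le j\le q$. Let $r^\circ$ be the nearest-point projection onto the simplex $\{a\in\mathbb R^q\mid a\ge0,\ \mathbf 1^\top a\le1\}$. Put $\tau_j(u):=\max\{0,\,1-|u-2j+1|\}$ and
$$
f^\circ(x,u):=r^\circ(x)+\sum_{j=1}^q\min\Big\{\frac{\tau_j(u)}{L_j},\ 1-\mathbf 1^\top r^\circ(x)\Big\}\,e_j,
$$
where $e_j$ is the $j$-th unit vector. At most one $\tau_j(u)$ is nonzero, so $f^\circ$ takes values in the simplex. Starting from $0$, a constant even integer input keeps the state at $0$. The constant input $2j-1$ brings it to $e_j$ at time $L_j$.

Let $W_1:=\{x\mid\|x\|_1\le3/2\}$ and $Q:=\prod_{j=1}^q[-2/L_j,2/L_j]$. Let $x^u$ denote the trajectory from $0$ under the constant input $u$. The pair $(f,r)=(f^\circ,r^\circ)$ satisfies, on $\mathcal X\times\mathcal U$,
$$
f(x,u)\in\operatorname{int}W_1,\quad f(x,u)-r(x)\in\operatorname{int}Q,\quad r(f(x,u))-r(x)\in\operatorname{int}Q,\tag{13}
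$$
and, for $j=1,\dots,q$,
$$
e_j^\top\Big(x^{2j-1}(L_j)-\tfrac12x^{2j-2}(L_j)-\tfrac12x^{2j}(L_j)\Big)>\frac34.\tag{14}
$$
By compactness and uniform continuity, these conditions persist under small uniform perturbations of $f$ and $r$. By the Weierstrass theorem, they hold for some polynomials $f$ and $r$, which we now fix. The plant $f$ satisfies Assumption 1.

By (13), the plant has the following two Koopman over-approximations.

- $\mathsf{LS}_1$ has the identity lifting and dynamics $x^+\in W_1$.
- $\mathsf{LS}_2$ has state $(x,a)$, lifting $(x,r(x))$, and dynamics $x^+\in a+Q$, $a^+\in a+Q$.

*Step 2: widths of a merge.* Let $(\psi,A,B,C,W)$ be a $\kappa$-merge, and put $\sigma:=1+2\kappa$. We must show that $\sigma\ge q/6$, so we may assume $\sigma\le q$.

The inflated disturbance sets are $\sigma W_1$ and $\sigma Q\times\sigma Q$, and $\sigma W_1\subseteq\mathcal X$. By Lemma 1 and induction, every path of the merge stays in $\mathcal X$. It satisfies $x(1)\in r(x_0)+\sigma Q$ and
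$$
x(t)\in\sigma W_1,\qquad x(t+1)-x(t)\in3\sigma Q\qquad(t\ge1).\tag{15}
$$
Let $\omega_j(k)$ be the width of $e_j^\top CA^k$ on $W$. Under zero input and a constant disturbance $w$, formula (1) shows that $x(k+1)-x(k)-CA^kw$ does not depend on $w$. Hence $\omega_j(k)\le12\sigma/L_j$ for all $k\ge0$, and
$$
\sum_{k<L_{j-1}}\omega_j(k)\le\frac{12\sigma}{48q}\le\frac14.
$$

Next, the three trajectories in (14) are outputs of paths of the merge. When (1) is substituted in (14), the terms containing the initial state and the inputs cancel. Since $W$ is convex, what remains lies in $\bigoplus_{k<L_j}e_j^\top CA^k(W-W)$. Thus $\sum_{k<L_j}\omega_j(k)>3/4$. Combining the two bounds, there is a vector
$$
g_j\in\bigoplus_{L_{j-1}\le k<L_j}CA^k(W-W)\quad\text{with}\quad e_j^\top g_j>\frac12.
$$

*Step 3: conclusion.* The ranges of $k$ used for different $j$ are disjoint. So for any signs $s_j\in\{-1,1\}$, the vector $\sum_js_jg_j$ is the difference of two outputs of the merge at time $L_q$. By (15), its $1$-norm is at most $3\sigma$. Averaging over independent uniform signs gives
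$$
3\sigma\ \ge\ \sum_{i=1}^q\mathbb E\Big|\sum_{j=1}^qs_j\,e_i^\top g_j\Big|\ \ge\ \sum_{i=1}^q|e_i^\top g_i|\ >\ \frac q2.
$$
Hence $\sigma>q/6$, which gives $\kappa\ge n/36-1/2$. ∎

## 5. Example and Discussion

The plant (9) shows why the taper in (4) matters. The usual model on the coordinates $(\phi_0,\dots,\phi_{N-1})$ shifts them exactly and puts all the uncertainty in the last block:
$$
y_k^+=y_{k+1}\quad(k<N-1),\qquad y_{N-1}^+\in\operatorname{conv}\phi_N(\mathcal X).
$$
It predicts the first $N-1$ steps without error. However, $\phi_N(\mathcal X)$ contains a point with $p=1$. Choosing this point as a constant disturbance gives a path in $\mathcal X$ with $p(t)+p(t+1)=2$ for all $t\ge N$. For no $N$ does this model refine $\mathsf{LS}_2^\varepsilon$ with $\varepsilon<1/3$.

The tapered system uses the same span of observables and refines $\mathsf{LS}_2^{6/N}$. It spreads a residual of size $O(1/N)$ over all blocks. Thus the dynamics that fit a dictionary exactly on as many coordinates as possible can be a poor choice for the preorder.

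Our results have two main limitations. First, they count observables and not computational effort. The degree of $\phi_k$ can grow exponentially in $k$, and we do not bound the number of facets of $W_N$. The refinement map in Theorem 1 is explicit, but need not be of the affine form tested by Aspeel and Ozay (2024). Second, the constructions use the invariance of $\mathcal X$ under all inputs. This excludes, for instance, the forced Duffing example of that paper with its stated constraints.

## 6. Conclusion and Future Directions

This paper determined when affine lifted models can be combined, for continuous plants with a strictly invariant polytope. All pairs of models can be merged with arbitrarily small inflation exactly when the plant has input-affine prediction. In that case the tapered systems serve all models at once, with a dimension of worst-case optimal order $1/\varepsilon$. For general plants, the worst-case inflation lies between orders $n$ and $n^{5/2}$. The exact order remains open. Other directions are domains that are only controlled invariant, and replacements for $W_N$ with few facets.

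## Appendix A. Proof of Lemma 2

For $z\in V$, let $P_T(z)$ be the minimum of $\sum_{t<T}\|z(t+1)-Az(t)\|^2$ over all sequences in $V$ with $z(0)=z$. These are positive semidefinite quadratic forms, nondecreasing in $T$. They are bounded by $\|Az\|^2$, since one can take $z(t)=0$ for $t\ge1$. Hence they converge to a quadratic form $P$.

The dynamic programming recursion is
$$
P_{T+1}(z)=\min_{z^+\in V}\big\{\|z^+-Az\|^2+P_T(z^+)\big\}.
$$
Its objective is uniformly strictly convex in $z^+$, so the recursion passes to the limit. Let $\hat Az$ be the minimizer in the limiting equation, and let $\|v\|_R^2:=\|v\|^2+P(v)$. Completing the square gives, for all $z,z^+\in V$,
$$
\|z^+-Az\|^2+P(z^+)=P(z)+\|z^+-\hat Az\|_R^2.\tag{16}
$$

*Part (a).* Let $z(0)=0$ and $z(t+1)=\hat Az(t)+v(t)$. Then $z(t+1)-Az(t)=\sum_{k\le t}H_kv(t-k)$. Summing (16) over $t$ shows that every finite lower triangular block Toeplitz matrix with blocks $H_k$ has norm at most $1$.

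For $s\in\{1,2\}$, the block Hankel matrix $(H_{i+j+s})_{0\le i,j\le T}$ is a submatrix of such a Toeplitz matrix, up to the order of its columns. So it has norm at most $1$. It has rank at most $d$, because
$$
H_{i+j+s}=\big((\hat A-A)\hat A^i\big)\,\hat A^{j+s-1}
$$
factors through $V$. Its nuclear norm is therefore at most $d$.

The nuclear norm of a block matrix is at least the sum of the norms of its diagonal blocks. Hence $\sum_{i\ge0}\|H_{2i+s}\|\le d$ for $s=1,2$. Together with $\|H_0\|\le1$, this proves (a).

*Part (b).* Fix $v\in V$, and define $z'(0)=0$ and $z'(t)=\hat A^{t-1}v$ for $t\ge1$. Then $z'(t+1)-Az'(t)=H_tv$. Moreover, $z'(t+1)-\hat Az'(t)$ equals $v$ for $t=0$ and vanishes afterwards. Polarize (16) between $z$ and $z'$, and sum over $t<T$. Writing $P(\cdot,\cdot)$ for the bilinear form of $P$, we get
$$
\langle z(1)-\hat Az(0),v\rangle_R=\sum_{t<T}\langle w(t),H_tv\rangle+P\big(z(T),\hat A^{T-1}v\big).\tag{17}
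$$
It remains to show that the last term tends to $0$.

Summing (16) along the sequence $\hat A^tv$ gives $P(v)\ge P_T(v)+P(\hat A^Tv)$. So $P(\hat A^Tv)\to0$.

The kernels of the forms $P_T$ decrease to the kernel of $P$, and they reach it at some finite $T_0$. Hence $P\le\beta P_{T_0}$ for some $\beta>0$, and
$$
P(z(T))\le\beta\,T_0\sup_t\|w(t)\|^2\quad\text{for all }T.
$$
By the Cauchy–Schwarz inequality, the last term of (17) tends to $0$. The series converges by (a), and $v$ was arbitrary, which proves (b). ∎
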